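\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\def\R{{\mathbb R}}
\def\eps{\varepsilon}
\def\cC{{\mathcal C}}
\def\cD{{\mathcal D}}
\def\cF{{\mathcal F}}
\def\cK{{\mathcal K}}
\def\cN{{\mathcal N}}
\def\cO{{\mathcal O}}
\def\cQ{{\mathcal Q}}
\def\cU{{\mathcal U}}
\def\sG{{\mathsf G}}
\def\sR{{\mathsf R}}
\def\sS{{\mathsf S}}
\def\sd{{\mathsf d}}

\title{\bf Driving a Vlasov-Poisson plasma to a designed equilibrium by one scalar voltage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonlinear Vlasov-Poisson system in two and three dimensions is shown to be
controllable by one scalar voltage, applied to the wall of a slightly imperfect
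Paul trap. Every symplectic map of phase space that fixes the centre of the trap
is approximated by the particle flow, uniformly and in arbitrarily short time.
From this, an open-loop signal is constructed under which a whole family of large
initial data converges weakly to one prescribed Maxwellian equilibrium, while no
particle reaches the wall. The admissible targets are characterized by a sharp
volume condition. Convergence holds outside a set of times of arbitrarily small
measure, and it is proved that in general this set cannot be removed.
\end{abstract}

\section{Introduction}

Charged particles are stored and manipulated in devices where the main means of
action is the voltage of some electrodes. The simplest example is the Paul trap
\cite{Paul}, in which a fixed harmonic potential is multiplied by one scalar
signal. One wishes to bring the particles to a configuration selected in advance
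and to keep them there, usually without knowing their initial distribution.

Borz\`i, Infante and Mascali \cite{BIM} showed how to select the configuration.
They optimize a static external potential so that the Maxwellian equilibrium of
the Vlasov-Poisson system concentrates in prescribed regions; see also
\cite{BIMS}. Their work leaves two matters open. First, the optimal potential is
not harmonic, so it has to be produced by charges inside the domain. Fields
generated outside are mentioned only as a possibility. Second, the design is
static. Linear stability is conjectured in \cite{BIM}, but convergence to the
designed state is discussed only in the presence of collisions. Both matters meet
classical obstacles: a harmonic potential has no wells (Earnshaw's theorem), and
the collisionless dynamics is reversible and preserves volume.

We show that these obstacles can be overcome with the external potential
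$c(t)\phi(x)$. Here $\phi$ is a generic small harmonic perturbation of the ideal
Paul trap, fixed once and for all, and the real function $c$ is the only control.
Our results are as follows:
1) Any symplectic map of phase space that fixes the centre of the trap can be
imposed on all particles, with arbitrary accuracy and in arbitrarily short time
(Theorem \ref{th:flow}).
2) Suppose that the initial state is only known to obey a $C^1$ bound and to be
supported in a given compact part of an open set $\cO$ of phase space. Then one
signal drives all such states weakly to the Maxwellian with density $\rho_s$ and
temperature $T$, provided that
\[
(2\pi T)^{n/2}\ \ge\ |\cO|\,\|\rho_s\|_{L^\infty},
\]
where $n$ is the space dimension. The convergence holds at any prescribed rate,
outside a set of times of arbitrarily small measure. The electric field and all
velocity moments converge too, and the plasma never touches the wall
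(Theorem \ref{th:main}).
3) The condition on the temperature is necessary (Theorem \ref{th:main}), and so
are the exceptional times, unless the designed potential is a multiple of $\phi$
up to a constant (Theorem \ref{th:obstruction}).

Controllability of the Vlasov-Poisson system was established by Glass \cite{Glass}
and by Glass and Han-Kwan \cite{GHK}, with a control that injects and removes
particles. For external fields, much of the literature concerns optimization and
the suppression of instabilities; see, e.g., \cite{ELWY,KW}. Le Bou\"edec \cite{LB}
produces a prescribed analytic density for a short time, using a potential that is
a free function of $(t,x)$. The work closest to ours is that of Kazandjian, Pozzoli
and Sigalotti \cite{KPS} on the linear Liouville equation. In $\R^n$ they
approximate all Hamiltonian diffeomorphisms, in smooth norms and in small time,
with $n+1$ scalar controls, one of which multiplies a Gaussian potential. We
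approximate maps only uniformly and keep one point fixed. On the other hand, we
use one control and a harmonic potential, and we include the wall, the Coulomb
interaction and the infinite time horizon. For fluids, the control of particle
trajectories from the boundary was studied by Glass and Horsin \cite{GH}.

Our method is to compress the plasma into the centre of the trap, to operate on it
there by means of the small cubic part of $\phi$, and to expand it again. Several
ingredients have precedents. The confining effect of a fast oscillation is the
principle of the Paul trap. That quadratic Hamiltonians and a nonlinear one
generate all polynomials was used in \cite{LlB}. The universality of rescaled
iterates near an elliptic point appears in \cite{GT}, generation by shears in
\cite{BT}, and the use of dilations to gain time in \cite{BP1}. We also rely on a
lemma of Katok \cite{Katok}. A difficulty specific to our problem is that, in three
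dimensions, the Coulomb force of the compressed plasma has exactly the same order
as the cubic term by which we control it.

In Section \ref{sec:model}, we present the model and the assumptions on $\phi$.
Section \ref{sec:jets} solves a finite-dimensional control problem, which is used
in Section \ref{sec:centre} to control a compressed plasma. In Section
\ref{sec:flow}, we construct the compression and prove controllability of the
particle flow. Section \ref{sec:equilibria} treats convergence to designed
equilibria. A conclusion follows.

\section{The Vlasov-Poisson system with a wall voltage}
\label{sec:model}

Let $n\in\{2,3\}$, and let $\Omega\subset\R^n$ be a bounded convex open set with
smooth boundary. The phase space is $\cQ=\Omega\times\R^n$, with points $z=(x,v)$
and the standard symplectic form. We fix a harmonic function
$\phi\in C^\infty(\overline\Omega)$ and hold the wall at the potential
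$c(t)\phi|_{\partial\Omega}$. The distribution function then satisfies
\begin{equation}\label{eq:VP}
\begin{gathered}
\partial_t f+v\cdot\nabla_x f+\big(E-c(t)\nabla\phi\big)\cdot\nabla_v f=0,\\
E=-\nabla U,\qquad -\Delta U=\rho=\int_{\R^n}f\,dv,\qquad U|_{\partial\Omega}=0 .
\end{gathered}
\end{equation}
A \emph{control} is a piecewise continuous real function $c$ on a compact time
interval or on $[0,\infty)$.

The targets of interest are the equilibria designed in \cite{BIM}. Given $T>0$ and
a potential $u\in H^1(\Omega)\cap L^\infty(\Omega)$, they are defined by
\begin{equation}\label{eq:fs}
f_s=\frac{\rho_s(x)}{(2\pi T)^{n/2}}\,e^{-|v|^2/2T},\qquad
-\Delta U_s=\rho_s=\frac{e^{-(U_s+u)/T}}{\int_\Omega e^{-(U_s+u)/T}dx},
\end{equation}
with $U_s\in H^1_0(\Omega)$; see \cite{BIMS} for existence and uniqueness. Since
$U_s\ge0$, the density $\rho_s$ is bounded. We put $E_s=-\nabla U_s$. Notice that
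$u$ only serves to describe the target and does not appear in \eqref{eq:VP}.

A \emph{datum} is a nonnegative function in $C^1_c(\cQ)$ with integral one. For a
compact set $\cK\subset\cQ$, we denote by $\cF(\cK,M)$ the set of data that are
supported in $\cK$ and bounded by $M$. A \emph{bounded family} is a subset of some
$\cF(\cK,M)$ that is bounded in $C^1$.

The Green's function $G$ of $\Omega$ satisfies $|\nabla_xG(x,y)|\le C|x-y|^{1-n}$.
Splitting the integral at a suitable radius gives
\begin{equation}\label{eq:field}
\|E\|_{L^\infty}\le C\,\|\rho\|_{L^1}^{1/n}\,\|\rho\|_{L^\infty}^{1-1/n}.
\end{equation}
On compact subsets of $\Omega\times\Omega$, the function $G$ differs from the
fundamental solution by a smooth kernel. Hence the classical local theory
\cite{Rein,UO} applies as long as the plasma stays away from the wall, and we use
it in the following form. Each datum has a unique maximal solution with compact
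support in $\cQ$, classical between the jumps of $c$. It is constant along the
characteristics, whose flow preserves volume, and it is smooth if the datum and
the control are smooth. It can be continued as long as its support remains in a
compact subset of $\cQ$. Its $C^1$ norm is then bounded in terms of this subset,
the control, and the $C^1$ norm of the datum.

A \emph{particle} is a characteristic that starts in the support of the datum. A
control \emph{confines} a set of data if all their solutions exist on its time
interval and, on bounded time intervals, have their supports in one compact subset
of $\cQ$. In that case no boundary condition for $f$ is needed, and bounded
families evolve into bounded families. Our estimates will be derived while all
particles lie in a certain compact set, and will show that they cannot leave it.
Confinement then follows from the continuation principle.

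We make two assumptions on $\phi$.
\begin{itemize}
\item[(A1)] There are $b_0\in\R$ and $b_1>0$ such that, with
$W=b_0\phi+b_1|\nabla\phi|^2$, the map $\chi(x)=x-\nabla W(x)$ sends
$\overline\Omega$ into $\Omega$ and has Lipschitz constant at most $1/100$.
\item[(A2)] The function $\phi$ has a critical point in $\Omega$, which we take as
the origin. In suitable orthonormal coordinates,
$\phi=\phi(0)+\phi_2+\phi_3+O(|x|^4)$ with
\[
\phi_2=\frac12\sum_{i=1}^n a_ix_i^2,\qquad \phi_3=\sum_{|\alpha|=3}d_\alpha x^\alpha ,
\]
where the $a_i$ are nonzero and distinct and all $d_\alpha$ are nonzero.
\end{itemize}
The ideal Paul trap is $\phi_0=\frac12(x_1^2-x_2^2)$ for $n=2$, and
$\phi_0=\frac12(x_1^2+x_2^2-2x_3^2)$ for $n=3$. It satisfies
$(n-2)\phi_0+\frac12|\nabla\phi_0|^2=\frac{n-1}2|x|^2$. Thus, whenever $0\in\Omega$,
(A1) holds for $\phi_0$ with $\chi\equiv0$, and it persists in a
$C^3(\overline\Omega)$ neighbourhood of $\phi_0$. Both assumptions hold for the
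harmonic polynomial
\[
\phi=\phi_0+\delta\Big(x_1^2-x_2^2+\mathrm{Re}\big[(1+\mathrm i)(k\cdot x)^3\big]\Big),
\qquad k=(1,\mathrm i)\ \text{ or }\ k=(3,4,5\mathrm i),
\]
if $\delta\ne0$ is small. Adding small harmonic quadratic and cubic terms at the
critical point shows that they hold for an open and dense set of harmonic
functions near $\phi_0$. From now on, (A1) and (A2) are in force.

We shall repeatedly use one elementary fact. If $\Phi$ is a symplectic map with
position component $X$, then
$(D\Phi)^{-1}(0,F)=(-(D_vX)^\top F,(D_xX)^\top F)$. Therefore
\begin{equation}\label{eq:sympl}
|(D\Phi)^{-1}(0,F)|\le|DX|\,|F|,\qquad F\in\R^n .
\end{equation}

\section{Controllability of second-order jets}
\label{sec:jets}

In this section and the next, points of $\R^{2n}$ are written $z=(y,w)$. The
Hamiltonian vector field of $H$ is $\xi_H=(\nabla_wH,-\nabla_yH)$, and its local
flow is $\exp(t\xi_H)$. Let $\sS=SL_2(\R)^n$, where the $i$th factor acts on
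$(y_i,w_i)$, and let $\cC$ be the space of cubic forms on $\R^{2n}$.

Given a control $c$ on $[0,s_1]$, let $L(s)\in\sS$ be the fundamental matrix of
the system $y_i'=w_i$, $w_i'=-c(s)a_iy_i$, and let $Y(s)z$ be the position
component of $L(s)z$. The \emph{jet} of $c$ is the pair
\[
L=L(s_1)\in\sS,\qquad P=\int_0^{s_1}c(s)\,\phi_3\circ Y(s)\,ds\in\cC .
\]
By variation of constants, the flow of $y''=-c(s)\nabla\phi(y)$ is
$z\mapsto L(z+\xi_P(z))+O(|z|^3)$. Concatenation of controls corresponds to the
product
\[
(L_2,P_2)(L_1,P_1)=(L_2L_1,\ P_1+P_2\circ L_1),
\]
which makes $\sG=\sS\times\cC$ a connected Lie group. Its Lie algebra is
$\mathfrak q\oplus\cC$, where $\mathfrak q$ is spanned by the $y_i^2$, $y_iw_i$ and
$w_i^2$. The bracket is, up to sign, the Poisson bracket with terms of degree four
discarded. A constant control $c$ gives the one-parameter subgroup generated by
$H_0+cH_1$, where $H_0=|w|^2/2$ and $H_1=\phi_2(y)+\phi_3(y)$.

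\begin{lemma}\label{le:rank}
The elements $H_0$ and $H_1$ generate $\mathfrak q\oplus\cC$.
\end{lemma}
\begin{proof}
Let $\mathfrak h$ be the subalgebra that they generate. If $q,q'\in\mathfrak h$
depend only on $y$, then $\mathfrak h$ contains the truncation $q*q'$ of
$\nabla q\cdot\nabla q'=\pm\{q,\{q',H_0\}\}$. Repeated multiplication of $H_1$ by
itself gives elements with quadratic parts proportional to $\sum_ia_i^ky_i^2$, for
all $k\ge1$. The $a_i$ are nonzero and distinct, so $\mathfrak h$ contains elements
\[
q_i=\tfrac12y_i^2+\sum_{|\alpha|=3}\gamma_{i\alpha}y^\alpha,\qquad i=1,\dots,n .
\]
Taking brackets with $H_0$, we see that $\mathfrak h$ projects onto $\mathfrak q$.
Hence $\mathfrak h\cap\cC$ is a $\mathfrak q$-submodule of
$\cC=\bigoplus_{|\alpha|=3}\cC_\alpha$, where $\cC_\alpha$ consists of the forms of
degree $\alpha_i$ in $(y_i,w_i)$ for each $i$. The modules
$\cC_\alpha=\bigotimes_i\mathrm{Sym}^{\alpha_i}\R^2$ are irreducible and pairwise
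nonisomorphic, so $\mathfrak h\cap\cC$ is the sum of some of them.

Suppose that $\cC_\alpha$ is missing. The cubic forms $q_i*q_j-2\delta_{ij}q_i$ and
$H_1-\sum_ia_iq_i$ belong to $\mathfrak h$, so their coefficients of $y^\alpha$
vanish. This gives
\[
(\alpha_i-1)\gamma_{i\alpha}=0,\qquad
\alpha_i\gamma_{j\alpha}+\alpha_j\gamma_{i\alpha}=0\ \ (i\ne j),\qquad
d_\alpha=\sum_ia_i\gamma_{i\alpha}.
\]
Thus $\gamma_{i\alpha}=0$ unless $\alpha_i=1$. If $\alpha_i=1$ and $\alpha_j=2$, the
second relation gives $\gamma_{i\alpha}=0$ as well. In the remaining case
$\alpha=(1,1,1)$, the three numbers $\gamma_{i\alpha}$ have zero pairwise sums and
so vanish. In all cases $d_\alpha=0$, contrary to (A2).
\end{proof}

Since time cannot run backwards, the rank condition alone is not enough. We
complete it with a recurrence argument of the kind used for semidirect products in
\cite{BJKS}.

\begin{theorem}\label{th:jets}
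Every element of $\sG$ is the jet of a piecewise constant control.
\end{theorem}
\begin{proof}
These jets form a semigroup $\Sigma$. Krener's theorem \cite{Krener} states that
the set reachable from a point under a bracket-generating family of vector fields
has interior points arbitrarily near that point. By Lemma \ref{le:rank}, $\Sigma$
has interior points arbitrarily near the identity.

Take $c=1$ for a time $h$, followed by $c=-1$ for a time $h$. The $i$th block of
$L$ has trace $2\cos\vartheta\cosh\vartheta=2-\vartheta^4/3+O(\vartheta^8)$, where
$\vartheta=h|a_i|^{1/2}$. For small $h$ all blocks are therefore elliptic.
Multiplying by interior points near the identity, we find a nonempty open subset
of $\Sigma$ on which all blocks are elliptic.

In this open set we choose $(L,P)$ such that the rotation angles $\vartheta_i$ of
the blocks are rational multiples of $2\pi$, and no sum
$\pm\vartheta_i\pm\vartheta_j\pm\vartheta_k$, with repetitions allowed, lies in
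$2\pi\mathbb Z$. Then $L^m=I$ for some $m$, and the only $L$-invariant cubic form is
zero. Hence
\[
(L,P)^m=\Big(I,\ \sum_{j=0}^{m-1}P\circ L^j\Big)=(I,0).
\]
So $\Sigma$ contains a neighbourhood of the identity. As $\sG$ is connected,
$\Sigma=\sG$.
\end{proof}

\section{Control of a compressed plasma}
\label{sec:centre}

For $\eps>0$, let $B_\eps(y,w)=(\eps y,w/\eps)$. This map is symplectic, and
$B_\eps B_{\eps'}=B_{\eps\eps'}$. A particle located at $B_\eps z$ is said to have
\emph{coordinates $z$ at scale $\eps$}. To \emph{apply $c$ at scale $\eps$} means
to use the voltage $\eps^{-4}c(t/\eps^2)$. In the time $s=t/\eps^2$, the particles
then satisfy
\[
y'=w,\qquad w'=-c(s)\,\eps^{-1}\nabla\phi(\eps y)+F,\qquad F=\eps^3E .
\]
Let $\tilde\rho$ be the spatial density of $f\circ B_\eps$, so that
$\|\rho\|_{L^\infty}=\eps^{-n}\|\tilde\rho\|_{L^\infty}$. For $\eps\le1$,
\eqref{eq:field} gives
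\begin{equation}\label{eq:F}
|F|\le C\eps^{4-n}\|\tilde\rho\|_{L^\infty}^{1-1/n}
\le C\eps\,\|\tilde\rho\|_{L^\infty}^{1-1/n}.
\end{equation}
The variable $\zeta=L(s)^{-1}(y,w)$ satisfies, as long as $\eps|\zeta|$ is small,
\begin{equation}\label{eq:zeta}
\zeta'=\eps\,c(s)\,\xi_{\phi_3\circ Y(s)}(\zeta)+L(s)^{-1}(0,F)+O(\eps^2|\zeta|^3).
\end{equation}
The required smallness and the last constant depend on $c$.

We call a continuous map $\Xi:\cU\to\R^{2n}$, with $\cU\subset\R^{2n}$ open,
\emph{realizable} if the following holds for every compact $\cK\subset\cU$ and all
$M,\kappa>0$. For all sufficiently small $\eps$, there is a control of duration
less than $\kappa$ that confines $\cF(B_\eps\cK,M)$ and takes each particle with
coordinates $z$ at scale $\eps$ to coordinates $z'$ with $|z'-\Xi(z)|<\kappa$.
By uniform continuity on compact sets, compositions of realizable maps are
realizable on their natural domains. Locally uniform limits of realizable maps are
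also realizable.

\begin{lemma}\label{le:linear}
Every $L\in\sS$ is realizable. Moreover, for each $M$ there is $C_0$ with the
following property. Let $R\ge1$, $C_0\eps_0R\le1$ and $\eps=2^{-j}\eps_0$, $j\ge1$.
There is a control of duration at most $C_0\eps_0^2$ that confines
$\cF(B_{\eps_0}\{|z|\le R\},M)$ and takes coordinates $z$ at scale $\eps_0$ to
coordinates $z'$ at scale $\eps$, with
\[
|z'-z|\le C_0\,\eps_0R^2 .
\]
The same bounds hold for the passage from scale $\eps$ to scale $\eps_0$.
\end{lemma}
\begin{proof}
By Theorem \ref{th:jets}, there is a control whose jet has linear part $L$. Apply
it at a scale $\eps$ to particles with $|z|\le R$, where $\eps R$ is small. While
$|\zeta|\le2R$ for all particles, we have $\tilde\rho\le CR^n$. Then \eqref{eq:F}
and \eqref{eq:zeta} give $|\zeta'|\le C\eps R^2$. So the final coordinates are
$L(z+O(\eps R^2))$, and the duration is $O(\eps^2)$. This proves the first claim.

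For $L=B_{1/2}$, the final coordinates at scale $\eps/2$ are $z+O(\eps R^2)$. We
apply this at the scales $\eps_0,\eps_0/2,\dots$, with $2R$ in place of $R$. The
errors and the durations form geometric series. For the opposite passage we use
$L=B_2$.
\end{proof}

For $n=3$, the first two terms in \eqref{eq:zeta} are both of order $\eps$. In the
next proof we speed up the control. This amplifies the first term, while the total
effect of the second stays bounded.

\begin{lemma}\label{le:shear}
If $H$ is a cubic form in $y$ alone, then $\exp(\xi_H)$ is realizable.
\end{lemma}
\begin{proof}
Fix $\cK$ and $M$. Choose $R$ such that $|\exp(t\xi_H)z|\le R-1$ for $z\in\cK$ and
$0\le t\le1$. Let $c$ on $[0,s_1]$ have the jet $(I,H)$, and write the $i$th
component of $Y(s)z$ as $p_i(s)y_i+q_i(s)w_i$. For $\lambda\ge1$, consider
$c_\lambda(s)=\lambda^2c(\lambda s)$ on $[0,s_1/\lambda]$. Its position map is
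$Y_\lambda(s)(y,w)=Y(\lambda s)(y,w/\lambda)$. Since $H$ does not depend on $w$, its
jet is $(I,\lambda H)$. Below, constants are independent of $\lambda$ unless it
appears as a subscript.

The first row of the $i$th block of $L_\lambda(s)$ is
$(p_i(\lambda s),q_i(\lambda s)/\lambda)$. Denote its length by $r_i(s)$, and note
that $r_i\le C$. Its two entries solve the same equation $y''=-c_\lambda a_iy$ and
have Wronskian one. Hence this vector rotates with angular velocity $r_i^{-2}$. In
every half turn its first entry vanishes, and so
\begin{equation}\label{eq:angle}
\int_0^{s_1/\lambda}r_i^{-2}\,ds
\le\pi\big(1+\#\{s\in[0,s_1]:p_i(s)=0\}\big)\le C .
\end{equation}

Apply $c_\lambda$ at scale $\eps$, and suppose that $|\zeta|\le R$ for all
particles. The $i$th block maps the disc of radius $R$ onto an ellipse whose
sections $y_i=\mathrm{const}$ have length at most $2R/r_i$. Thus
$\tilde\rho\le C/(r_1\cdots r_n)$. By \eqref{eq:sympl} and \eqref{eq:F},
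\[
|L_\lambda(s)^{-1}(0,F)|\le C\eps\,(\min_ir_i)^{1-n}\le C\eps\sum_ir_i^{-2}.
\]
We integrate \eqref{eq:zeta}, using \eqref{eq:angle} and the fact that $\zeta$
moves by $O_\lambda(\eps)$. One application of $c_\lambda$ changes the coordinates
of a particle from $z$ to
\[
z+\eps\lambda\,\big(\xi_H(z)+O(\lambda^{-1})+O_\lambda(\eps)\big).
\]
This is a perturbed Euler step of size $\eps\lambda$ for $\xi_H$. We repeat it
$\lfloor(\eps\lambda)^{-1}\rfloor$ times. By the discrete Gronwall inequality, the
particles follow the flow of $\xi_H$ up to time one with an error
$O(\lambda^{-1})+O_\lambda(\eps)$. We choose first $\lambda$ large and then $\eps$
small. The bound $|\zeta|\le R$ then persists, the positions remain $O(\eps)$, and
the total duration is $O(\eps)$.
\end{proof}

\begin{theorem}\label{th:centre}
Let $\cU\subset\R^{2n}$ be a convex open set containing $0$. Let
$\Xi:\cU\to\R^{2n}$ be a smooth symplectic embedding with $\Xi(0)=0$ and
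$D\Xi(0)\in\sS$. Then $\Xi$ and $\Xi^{-1}$ are realizable.
\end{theorem}
\begin{proof}
Let $\mathfrak g$ be the set of $H\in C^\infty(\R^{2n})$ such that $\exp(t\xi_H)$ is
realizable for every $t\in\R$. It is closed under $C^2_{\rm loc}$ limits. The
product formulas for the flows of a sum and of a bracket of vector fields converge
locally uniformly on the domain of the limiting flow; see
\cite[Lemma 2.4]{BP2}. Hence $\mathfrak g$ is a Lie algebra for the full Poisson
bracket.

Every linear form $\ell$ on $\R^{2n}$ is the composition of a linear form in $y$
with an element of $\sS$. By Lemmas \ref{le:linear} and \ref{le:shear},
$\ell^3\in\mathfrak g$. Powers of linear forms span the forms of each degree, so
$\cC\subset\mathfrak g$. Suppose that $\mathfrak g$ contains all forms of degree
$k\ge3$. For linear forms $\ell$ and $m$ we have
$\{\ell^3,m^k\}=3k\{\ell,m\}\,\ell^2m^{k-1}$. Thus $\ell^2m^{k-1}\in\mathfrak g$
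whenever $\{\ell,m\}\ne0$, and letting $\ell\to m$ gives $m^{k+1}\in\mathfrak g$. By
induction and polynomial approximation in $C^2$, the algebra $\mathfrak g$ contains
every smooth $H$ that is $O(|z|^3)$ at the origin.

By Lemma \ref{le:linear}, we may assume that $D\Xi(0)=I$. Then
$\Xi_t(z)=\Xi(tz)/t$, $0\le t\le1$, is a smooth path of symplectic embeddings of
$\cU$ from the identity to $\Xi$. As $\cU$ is simply connected, the path is
generated by Hamiltonians $H_t$ on $\Xi_t(\cU)$ with $H_t(0)=0$. Since $\Xi_t(0)=0$
and $D\Xi_t(0)=I$, we have $H_t=O(|z|^3)$. Given a compact subset of $\cU$, we cut
off $H_t$ away from its trajectories and approximate the result by Hamiltonians
that are piecewise constant in $t$. The resulting flows and their inverses are
realizable, and they approximate $\Xi$ on this subset and $\Xi^{-1}$ on its image.
\end{proof}

\section{Control of the particle flow}
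\label{sec:flow}

We now bring a plasma of macroscopic size to the centre. A change of time turns
the equation of motion into a damped one. We choose the damping so that the two
decay rates are close to $2$ and $3$. Since they are real and distinct, no caustics
form, and the Coulomb field stays under control. Since $3<2\cdot2$, the quadratic
errors of Lemma \ref{le:linear} will be negligible even in the direction of
strongest compression. We write $\sR(x,v)=(x,-v)$.

\begin{lemma}\label{le:compress}
Let $\cD=K\times\{|v|\le r\}$, where $K\subset\Omega$ is compact and convex and
contains $\chi(\overline\Omega)$ in its interior, and let $M>0$. There is $C_1$
such that, for all small $\tau>0$ and all $\bar s\ge1$, there exists a control of
duration less than $\tau$ with the following properties.
\begin{itemize}
\item[(i)] Its flow map $\Phi$ in the absence of the field $E$ is defined on $\cD$.
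Put $\eps_0=\tau^{1/2}e^{-5\bar s/2}$ and $\Lambda=B_{\eps_0}^{-1}\Phi$. Then
$\Lambda(0)=0$, $D\Lambda(0)\in\sS$, and for $z,z'\in\cD$
\[
|\Lambda(z)|\le\frac{C_1}{\eps_0}\,e^{-15\bar s/8},\qquad
|\Lambda(z)-\Lambda(z')|\ge\frac{\tau}{C_1\eps_0}\,e^{-25\bar s/8}\,|z-z'| .
\]
\item[(ii)] Let $\cD_\tau=\{z\in\cD:\mathrm{dist}(z,\partial\cD)\ge2C_1\tau\}$. The
control confines $\cF(\cD_\tau,M)$ and takes each particle from $z$ to a point
$\Phi(z')$. The time-reversed control confines $\cF(\sR\Phi(\cD_\tau),M)$ and takes
each particle from $\sR\Phi(z)$ to a point $\sR z'$. In both cases
$|z'-z|\le C_1\tau$.
\end{itemize}
\end{lemma}
\begin{proof}
For $0\le s\le\bar s$, put $t=\tau(1-e^{-5s})/5$ and $\mu=dt/ds=\tau e^{-5s}$. We
define the control by
\[
\mu^2c=6b_0+\beta\omega\cos\omega s,\qquad \beta=\sqrt{24b_1},\qquad
\omega\bar s\in2\pi\mathbb N .
\]
First we neglect $E$. Denoting $d/ds$ by a prime, we have
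$x''+5x'=-\mu^2c\nabla\phi$. In the variables $x$ and
$p=x'+\beta\sin(\omega s)\nabla\phi(x)$, this reads
\begin{equation}\label{eq:osc}
\begin{aligned}
x'&=p-\beta\sin(\omega s)\nabla\phi,\\
p'&=\big(\beta\sin(\omega s)D^2\phi-5\big)\big(p-\beta\sin(\omega s)\nabla\phi\big)
-6b_0\nabla\phi .
\end{aligned}
\end{equation}
The initial point $z=(x_0,v_0)$ corresponds to $(x,p)=(x_0,\tau v_0)$. At
$s=\bar s$ we have $p=\eps_0^2v$, and so $\Lambda(z)=(x,p)(\bar s)/\eps_0$. The
average of \eqref{eq:osc} over a period is $x'=p$, $p'=-5p-6\nabla W(x)$, that is,
\begin{equation}\label{eq:avg}
x''+5x'+6x=6\chi(x).
\end{equation}

We study \eqref{eq:avg}. With $k(s)=e^{-2s}-e^{-3s}\ge0$, its solutions satisfy
\[
x(s)=(3e^{-2s}-2e^{-3s})\,x_0+\int_0^s6k(s-\sigma)\chi(x(\sigma))\,d\sigma
+k(s)\,\tau v_0 .
\]
The first two terms form a convex combination of points of $K$. Hence $x(s)$ stays
within distance $\tau r$ of $K$, and so in a compact subset of $\Omega$ for small
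$\tau$.

For two solutions, let $a$ and $b$ be the differences of their values of $3x+p$
and of $2x+p$, and put $N=|a|+|b|$. The difference of the positions is $a-b$. By
(A1),
\[
a'=-2a+\eta,\qquad b'=-3b+\eta,\qquad |\eta|\le\tfrac6{100}|a-b|\le\tfrac1{16}N .
\]
It follows that
\begin{equation}\label{eq:N}
e^{-25s/8}N(0)\le N(s)\le e^{-15s/8}N(0).
\end{equation}
Now let the two solutions start from $(x_0,v_0)$ and $(\tilde x_0,v_0)$, with the
same velocity. The function $h=2|a|-3|b|$ vanishes at $s=0$. Whenever $h=0$, we
have $h'\ge2|a|-\frac5{16}N>0$. Thus $h\ge0$ for all $s$, which implies
$|a-b|\ge N/5$. As $N(0)=5|x_0-\tilde x_0|$, we obtain
\begin{equation}\label{eq:nocaustic}
|x(s)-\tilde x(s)|\ge e^{-25s/8}\,|x_0-\tilde x_0| .
\end{equation}

Fix $\tau$ and $\bar s$. We apply the periodic averaging theorem \cite{SVM} to
\eqref{eq:osc} together with its variational equation. As $\omega\to\infty$, the
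flow of \eqref{eq:osc} converges to that of \eqref{eq:avg} in $C^1(\cD)$, uniformly
for $0\le s\le\bar s$. Since $\cD$ is convex, we can choose $\omega$ such that the
positions stay in $\Omega$ and \eqref{eq:N} and \eqref{eq:nocaustic} hold for
\eqref{eq:osc} up to a factor $2$. The origin is a solution, and the linearization
there is that of Section \ref{sec:jets}. This proves (i).

We turn to (ii). Let $\Phi_t$ be the flow without $E$ in the variables $(x,v)$,
and let $X_t$ be its position component. For a particle $Z(t)$ of \eqref{eq:VP},
put $\zeta(t)=\Phi_t^{-1}Z(t)$. Then $\dot\zeta=(D\Phi_t)^{-1}(0,E)$. While
$\zeta\in\cD$ for all particles, we have $f(t)\le M\mathbf 1_{\Phi_t(\cD)}$. By
\eqref{eq:nocaustic}, for fixed $v_0$ the map $x_0\mapsto X_t(x_0,v_0)$ is
injective, with Jacobian at least $(e^{-25s/8}/2)^n$ in modulus. Integration in
$v_0$ gives $\rho\le Ce^{25ns/8}$, and so $|E|\le Ce^{50s/8}$ by \eqref{eq:field}.
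Also $|DX_t|\le Ce^{-15s/8}$ by \eqref{eq:N}. Therefore \eqref{eq:sympl} yields
\[
\int|\dot\zeta|\,dt\le C\int_0^{\infty}e^{-15s/8}\,e^{50s/8}\,\tau e^{-5s}\,ds
\le C_1\tau .
\]
This proves the first part of (ii). If the control has duration $\bar t$, the same
estimate applies under the reversed control to
$\zeta(t)=\Phi_{\bar t-t}^{-1}\sR Z(t)$, which proves the second part.
\end{proof}

We can now prove our first main result.

\begin{theorem}\label{th:flow}
Let $\Psi:\cQ\to\cQ$ be a smooth symplectic embedding with $\Psi(0)=0$. Let
$\cK\subset\cQ$ be compact and $M,\kappa>0$. There is a control of duration
$\bar t<\kappa$ that confines $\cF(\cK,M)$, such that for every datum in
$\cF(\cK,M)$ every particle satisfies
\[
|Z(\bar t)-\Psi(Z(0))|<\kappa .
\]
\end{theorem}
\begin{proof}
The linear symplectic group is connected. By cutting off quadratic Hamiltonians,
we find a symplectic diffeomorphism, supported in an arbitrarily small ball, that
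fixes $0$ and has derivative $D\Psi(0)^{-1}$ there. Composing with it, we may
assume that $D\Psi(0)=I$.

Choose $\cD$ as in Lemma \ref{le:compress}, with $\cK\cup\Psi(\cK)$ in its
interior. Notice that $\sR\cD=\cD$. Let $\tau$ be small, and put
\[
R=\frac{C_1}{\eps_0}\,e^{-15\bar s/8},\qquad
m=\frac{\tau}{C_1\eps_0}\,e^{-25\bar s/8}.
\]
As $\bar s\to\infty$, we have $R\to\infty$, $\eps_0R\to0$ and
$\eps_0R^2/m=C_1^3\tau^{-1}e^{-5\bar s/8}\to0$. We fix $\bar s$ so large that Lemma
\ref{le:linear} applies and $C_0\eps_0R^2<m\tau$. The map $\Lambda$ is open and
multiplies distances by at least $m$. Hence, if the ball of radius $\tau$ about $z$
lies in $\cD$, every point at distance less than $m\tau$ from $\Lambda(z)$ equals
$\Lambda(z')$ with $|z'-z|<\tau$.

By Theorem \ref{th:centre}, applied to each of the three factors, the map
\[
\Xi=(\sR\Lambda\sR)\circ\Psi\circ\Lambda^{-1}
\]
is realizable. We concatenate five controls and follow a particle that starts at
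$z\in\cK$.
\begin{enumerate}
\item The control of Lemma \ref{le:compress} gives it coordinates $\Lambda(z_1)$ at
scale $\eps_0$, with $|z_1-z|\le C_1\tau$.
\item Lemma \ref{le:linear} gives it coordinates $\Lambda(z_2)$ at scale
$\eps=2^{-j}\eps_0$, with $|z_2-z_1|<\tau$. These coordinates lie in a compact
subset of the domain of $\Xi$ that is independent of $j$.
\item For $j$ large, we realize $\Xi$ with error less than $m\tau$ in time less
than $\tau$. The coordinates become $\sR\Lambda(z_3)$, with
$|z_3-\sR\Psi(z_2)|<\tau$.
\item Lemma \ref{le:linear} takes the particle to coordinates $\sR\Lambda(z_4)$ at
scale $\eps_0$, that is, to the point $\sR\Phi(z_4)$, with $|z_4-z_3|<\tau$.
\item The reversed control of Lemma \ref{le:compress} takes it to $\sR z_5$, with
$|z_5-z_4|\le C_1\tau$.
\end{enumerate}
All the $z_i$ lie within $O(\tau)$ of $\cK\cup\sR\Psi(\cK)$, so each step is
legitimate for small $\tau$. The particle ends at $\Psi(z)+O(\tau)$ after a time
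$O(\tau)$. No choice depends on the datum.
\end{proof}

\section{Convergence to designed equilibria}
\label{sec:equilibria}

We use the following form of the Basic Lemma of Katok \cite{Katok}; see also
\cite[Section 2]{KPS}.

\begin{lemma}[Katok]\label{le:katok}
Let $\cD\subset\R^{2n}$ be bounded, open and connected. Let $(A_i)$ and $(A_i')$ be
two finite families of pairwise disjoint measurable subsets of $\cD$ with
$|A_i|=|A_i'|$. For every $\kappa>0$ there is a smooth symplectic diffeomorphism
$\Psi$, compactly supported in $\cD$, such that
$|\Psi(A_i)\,\triangle\,A_i'|<\kappa$ for all $i$.
\end{lemma}

Removing a point does not disconnect $\cD$, so we may always require $\Psi(0)=0$.
This gives approximate controllability in the strong topology.

\begin{corollary}
Let $f_0$ and $f_1$ be data with $|\{f_0>s\}|=|\{f_1>s\}|$ for all $s>0$. For every
$\kappa>0$ there is a control of duration $\bar t<\kappa$ that confines $f_0$ and
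gives $\|f(\bar t)-f_1\|_{L^1}<\kappa$.
\end{corollary}
\begin{proof}
Apply Lemma \ref{le:katok} to the sets $\{i\delta<f_0\le(i+1)\delta\}$ and
$\{i\delta<f_1\le(i+1)\delta\}$, $i\ge0$, with $\delta$ small. We obtain $\Psi$ such
that $\|f_0\circ\Psi^{-1}-f_1\|_{L^1}<\kappa/2$. Let $Z$ be the particle flow given
by Theorem \ref{th:flow}. By conservation of mass and volume,
\[
\|f(\bar t)-f_0\circ\Psi^{-1}\|_{L^1}
=2\int_{\{f_0>0\}}\big(f_0-f_0\circ\Psi^{-1}\circ Z\big)_+\,dz ,
\]
which is small when $Z$ is uniformly close to $\Psi$.
\end{proof}

Here the control depends on $f_0$. Moreover, a compactly supported datum cannot
converge strongly to a Maxwellian, because the volumes of its level sets are
conserved. As in Landau damping, the appropriate notion of relaxation is weak
convergence. We measure it by the distance
\[
\sd(f,g)=\sup\Big\{\int_\cQ(f-g)\varphi\,dz:\ |\varphi|\le1,\
\mathrm{Lip}\,\varphi\le1\Big\}.
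\]
On probability densities with a common $L^\infty$ bound, convergence in $\sd$ is
weak convergence in $L^1$. Moving every particle by at most $\kappa$ changes the
distribution by at most $\kappa$ in this distance.

We need three lemmas. The first shows that one map can make a whole family forget
its initial state.

\begin{lemma}\label{le:mix}
Let $\cD\subset\cQ$ be bounded, open and connected. Let $\cF$ be a bounded family
supported in a compact set $\cK\subset\cD$, and let $g\le1/|\cK|$ be a probability
density on $\cD$. For every $\kappa>0$ there is a smooth symplectic diffeomorphism
$\Psi$, compactly supported in $\cD\setminus\{0\}$, such that
$\sd(f\circ\Psi^{-1},g)<\kappa$ for all $f\in\cF$.
\end{lemma}
\begin{proof}
Partition $\cK$ and $\cD$ into finitely many measurable sets $K_i$ and $D_j$ of
diameter less than $\delta$, and choose $z_i\in K_i$ and $z_j'\in D_j$. Split $K_i$
into sets $A_{ij}$ of volume $|K_i|\int_{D_j}g$. Since
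$\sum_i|A_{ij}|=|\cK|\int_{D_j}g\le|D_j|$, there are disjoint sets
$A_{ij}'\subset D_j$ with the same volumes. Lemma \ref{le:katok} gives $\Psi$ with
$\sum_{i,j}|\Psi(A_{ij})\,\triangle\,A_{ij}'|<\delta$. For $f\in\cF$ and $\varphi$
as in the definition of $\sd$,
\[
\int f\,(\varphi\circ\Psi)
=\sum_if(z_i)|K_i|\ \sum_j\varphi(z_j')\int_{D_j}g+O(\delta)
=\int g\varphi+O(\delta),
\]
uniformly in $f$ and $\varphi$.
\end{proof}

The second lemma concerns the evolution with the voltage switched off.

\begin{lemma}\label{le:wait}
Let $\cD\Subset\cD'\Subset\cQ$ be convex open sets, $M>0$ and $c=0$. There are
$\sigma_0,C_2>0$ such that, for every datum bounded by $M$ and supported in $\cD$,
the solution exists on $[0,\sigma_0]$, characteristics in $\cD'$ have speed at most
$C_2$ in phase space, and those starting in $\overline\cD$ stay in $\cD'$. If such
data $f_0^j$ converge in $\sd$ to such a datum $\bar f_0$, then their flows $Z_t^j$
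converge to its flow $\bar Z_t$ uniformly on $[0,\sigma_0]\times\cD$.
\end{lemma}
\begin{proof}
While the support is in $\cD'$, both $\rho$ and $E$ are bounded. This gives the
first assertion. Put $\Delta_j(t)=\sup_\cD|Z_t^j-\bar Z_t|$, and let $X_t^j$ and
$\bar X_t$ be the position components of the flows. Define
\[
\hat E^j(t,x)=-\int_\cD\nabla_xG(x,\bar X_t(z))\,f_0^j(z)\,dz .
\]
The kernels in this formula form a relatively compact subset of $L^1(\cD)$, so
$\hat E^j\to\bar E$ uniformly. The field $E^j$ is given by the same formula with
$X_t^j$ in place of $\bar X_t$. Let $x$ lie in the projection of $\cD'$. Where
$|x-\bar X_t(z)|\le2\Delta_j$, each of the two integrals is at most $C\Delta_j$,
because the spatial densities are bounded. Elsewhere the kernels differ by at most
$C\Delta_j|x-\bar X_t(z)|^{-n}$. Hence
$|E^j-\hat E^j|\le C\Delta_j(1+|\log\Delta_j|)$. As $\bar E$ is Lipschitz in $x$,
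\[
\Delta_j(t)\le o(1)+C\int_0^t\Delta_j\,(1+|\log\Delta_j|)\,ds ,
\]
and Osgood's lemma gives $\Delta_j\to0$ uniformly.
\end{proof}

The third lemma provides one cycle of the control. The danger is that different
data produce different fields, so that the union of their supports grows in volume
until Lemma \ref{le:mix} no longer applies. We prevent this by mixing on two
scales. The coarse scale produces the target, and the fine scale makes the fields
of all solutions almost equal.

\begin{lemma}\label{le:cycle}
Let $\cD\Subset\cD'\Subset\cQ$ be convex open sets with $0\in\cD$. Let
$M,\nu,\delta>0$, and let $g\le1/\nu$ be a probability density on $\cD$. Call a
nonempty bounded family \emph{prepared} if it is contained in $\cF(\cK,M)$ for a
compact set $\cK\subset\cD$ with $|\cK|<\nu$. There is $\sigma\in(0,1/2)$ such that
every prepared family is confined by a control with the following properties.
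\begin{itemize}
\item[(i)] The control consists of two pulses, as short as we wish, separated by a
pause of length $\sigma$ on which $c=0$.
\item[(ii)] During the pause, each solution is supported in $\cD'$ and satisfies
$\sd(f(t),g)\le\delta$.
\item[(iii)] The final states form a prepared family.
\end{itemize}
\end{lemma}
\begin{proof}
With the constants of Lemma \ref{le:wait}, choose $\sigma<\min(\sigma_0,1/2)$ such
that $C_2\sigma$ is less than $\delta/3$ and less than
$\mathrm{dist}(0,\partial\cD)$. This choice is independent of the family.

Let $\cF\subset\cF(\cK,M)$ be prepared. Choose a connected open set $A$ with
$\cK\subset A\Subset\cD$ and $|\overline A|<\nu$. Since $|A|>|\cK|$, there is a
smooth datum $h$ supported in $A$ with $h\le1/|\cK|\le M$. Lemma \ref{le:mix},
applied to the family $\{h\}$ and the compact set $\overline A$, gives $\Psi_1$
supported in $\cD\setminus\{0\}$ such that $\bar f_0=h\circ\Psi_1^{-1}$ satisfies
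$\sd(\bar f_0,g)<\delta/3$. Put $A_1=\Psi_1(A)$.

Consider the time-$\sigma$ flow of the solution with datum $\bar f_0$ and $c=0$.
By cutting off its Hamiltonian outside $\cD'$, we extend it from $\cD$ to a smooth
symplectic diffeomorphism $\bar Z$ of $\cQ$. The choice of $\sigma$ ensures that
$\bar Z^{-1}(0)\in\cD$. Let $\Theta_1$ be a symplectic diffeomorphism, compactly
supported in $\cD$, that moves this point to $0$. Then
$\Theta=\Theta_1\circ\bar Z^{-1}$ fixes $0$. The set
$\Theta(\bar Z(\overline{A_1}))=\Theta_1(\overline{A_1})$ is compact in $\cD$ and
has volume less than $\nu$. So it has a compact neighbourhood $\cK'\subset\cD$ with
$|\cK'|<\nu$. Let $\cK''$ be a compact neighbourhood of $\bar Z(\overline{A_1})$
that $\Theta$ maps into the interior of $\cK'$.

By Lemma \ref{le:wait}, there is $\delta'\in(0,\delta/3)$ such that every datum in
$\cF(\overline{A_1},M)$ within distance $\delta'$ of $\bar f_0$ evolves in time
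$\sigma$ into a state supported in $\cK''$. We apply Lemma \ref{le:mix} again, now
in the domain $A$, to the family $\cF$ and the target $h$. Since $\Psi_1$ is
Lipschitz, we obtain $\Psi_2$ supported in $A\setminus\{0\}$ such that
\[
\sd\big(f_0\circ(\Psi_1\circ\Psi_2)^{-1},\bar f_0\big)<\delta'/2,\qquad f_0\in\cF .
\]

The first pulse is given by Theorem \ref{th:flow} for $\Psi_1\circ\Psi_2$. We take
it so accurate that the resulting states are supported in $A_1$ and lie within
$\delta'$ of $\bar f_0$. During the pause they move by at most $C_2\sigma$, which
gives (ii), and at its end they are supported in $\cK''$. The second pulse is given
by Theorem \ref{th:flow} for $\Theta$. We take it so accurate that all particles
end in $\cK'$, which gives (iii).
\end{proof}

We are ready for our second main result.

\begin{theorem}\label{th:main}
Let $\cO\subset\cQ$ be a nonempty open set of finite volume, and let $g$ be a
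probability density on $\cQ$. The following statements are equivalent.
\begin{itemize}
\item[(a)] $\|g\|_{L^\infty}\,|\cO|\le1$.
\item[(b)] Let $\cF$ be any bounded family supported in a compact subset of $\cO$,
let $\kappa>0$, and let $\theta:[0,\infty)\to(0,\infty)$ be nonincreasing. Then
there are a control on $[0,\infty)$ that confines $\cF$ and a set
$\cN\subset[0,\infty)$ of measure less than $\kappa$ such that
\[
\sd(f(t),g)\le\theta(t)\qquad\text{for all }f_0\in\cF\text{ and all }t\notin\cN .
\]
\end{itemize}
If $g=f_s$ is an equilibrium \eqref{eq:fs}, then (a) reads
$(2\pi T)^{n/2}\ge|\cO|\,\|\rho_s\|_{L^\infty}$. In this case one can also require
in (b) that, uniformly on $\cF$ as $t\to\infty$ outside $\cN$,
\[
\|E(t)-E_s\|_{L^\infty(\Omega)}\to0,\qquad
\int_\cQ v^\alpha\,(f(t)-f_s)\,dz\to0\quad\text{for every multi-index }\alpha .
\]
\end{theorem}
\begin{proof}
Assume (b), and take $\theta(t)\to0$. The $L^\infty$ norm is conserved, so
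$g\le\|f_0\|_{L^\infty}$ for every datum supported in $\cO$. The infimum of these
norms is $1/|\cO|$, which gives (a).

Assume (a), and let $\cF\subset\cF(\cK,M)$ with $\cK\subset\cO$ compact. Fix $\nu$
with $|\cK|<\nu<|\cO|$. Choose convex open sets
$\cD_1\Subset\cD_2\Subset\cdots$ that exhaust $\cQ$, with
$\cK\cup\{0\}\subset\cD_1$, and put
$g_k=g\mathbf 1_{\cD_k}/\int_{\cD_k}g$. We take these sets so large that
$g_k\le1/\nu$ and $\|g_k-g\|_{L^1}\le\theta(k+1)/2$. Let
$0<\delta_k\le\theta(k+1)/2$.

The control is built in stages $k=1,2,\dots$. In stage $k$ we repeat the cycle of
Lemma \ref{le:cycle}, with $\cD_k,\cD_{k+1},g_k,\delta_k$ in place of
$\cD,\cD',g,\delta$, until the elapsed time exceeds $k$. This takes finitely many
cycles, because the length of the pause is fixed within a stage. A family that is
prepared for stage $k$ is also prepared for stage $k+1$, so the construction
continues for all time.

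Let $\cN$ be the union of the pulses, and choose their lengths with sum less than
$\min(\kappa,1/2)$. Then every cycle is shorter than one, and stage $k$ ends by
time $k+1$. If $t\notin\cN$ belongs to stage $k$, then
\[
\sd(f(t),g)\le\delta_k+\|g_k-g\|_{L^1}\le\theta(k+1)\le\theta(t).
\]
This proves (b).

Finally, let $g=f_s$. The moments of $g_k$ converge to those of $f_s$, and the
field of $g_k$ converges uniformly to $E_s$ by \eqref{eq:field}. On uniformly
bounded densities supported in $\cD_{k+1}$, the moments and the field depend
continuously on the density with respect to $\sd$. For the field this holds in the
uniform norm, because the functions $\nabla_xG(x,\cdot)$ form a relatively compact
subset of $L^1(\Omega)$. It suffices to decrease $\delta_k$ so that, in the pauses
of stage $k$, the field and the moments of order at most $k$ are within $1/k$ of
those of $g_k$.
\end{proof}

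We remark that any designed density $\rho_s$ can be combined with a temperature that
satisfies (a), by taking $u=-U_s-T\log\rho_s$ in \eqref{eq:fs}. Further, if
$\theta(t)\to0$, then $\int_\Omega V\rho(t)\,dx\to\int_\Omega V\rho_s\,dx$ outside
$\cN$ for every bounded measurable $V$. So the ensemble term in the objective of
\cite{BIM} tends to its designed value.

It remains to show that the exceptional times are not an artefact of the proof.

\begin{theorem}\label{th:obstruction}
Let $f_s$ be given by \eqref{eq:fs}. Suppose that a control on $[0,\infty)$
confines a datum and that $\sd(f(t),f_s)\to0$ as $t\to\infty$, with no exceptional
times. Then $\nabla u=\bar c\,\nabla\phi$ for some $\bar c\in\R$. In particular,
$\Delta\log\rho_s=\rho_s/T>0$, and $\rho_s$ has no local maximum in $\Omega$.
\end{theorem}
\begin{proof}
The map $y\mapsto\nabla_xG(\cdot,y)$ is bounded and continuous from $\Omega$ to
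$L^1(\Omega)$, so $E(t)\to E_s$ in $L^1(\Omega)$. Given $t_0$ and $\delta\in(0,1)$,
put $\gamma(t)=\int_{t_0}^tc$. Let $t_1$ be the first time at which
$\max(t-t_0,|\gamma(t)|)=\delta$. For $\varphi\in C_c^\infty(\cQ)$, define
\[
I(t)=\int_\cQ f(t,x,v)\,\varphi\big(x,v+\gamma(t)\nabla\phi(x)\big)\,dz .
\]
The terms containing $c$ cancel in the derivative, and we find
\[
I'(t)=\int_\cQ f\,\big[v\cdot\nabla_x\varphi
+(E+\gamma D^2\phi\,v)\cdot\nabla_v\varphi\big]\,dz ,
\]
where the derivatives of $\varphi$ are evaluated at the shifted point. Recall that
$f$ is bounded and that $f_s$ is stationary for the force $E_s-\nabla u$. As
$t_0\to\infty$ we therefore have, uniformly on $[t_0,t_1]$,
\[
I'(t)=\int_\cQ f_s\,\nabla u\cdot\nabla_v\varphi\,dz+O(\delta)+o(1).
\]
On the other hand, the definition of $I$ gives
\[
I(t_1)-I(t_0)=\gamma(t_1)\int_\cQ f_s\,\nabla\phi\cdot\nabla_v\varphi\,dz
+O(\delta^2)+o(1).
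\]
Let first $t_0\to\infty$ and then $\delta\to0$, along sequences for which
$(t_1-t_0,\gamma(t_1))/\delta$ converges. The limit $(\bar t,\bar\gamma)$ is nonzero
and independent of $\varphi$, and
\[
\int_\cQ f_s\,(\bar t\,\nabla u-\bar\gamma\,\nabla\phi)\cdot\nabla_v\varphi\,dz=0 .
\]
Since $\nabla_vf_s=-vf_s/T$, it follows that $\bar t\,\nabla u=\bar\gamma\,\nabla\phi$.
As $\phi$ is not constant, $\bar t\ne0$. Thus $u$ is harmonic, and the last
assertion follows from \eqref{eq:fs}.
\end{proof}

\section*{Conclusion}

One scalar voltage on a generic, slightly imperfect Paul trap was shown to control
the particle flow of the Vlasov-Poisson system. With it, a designed Maxwellian
equilibrium becomes the common weak limit of a whole family of initial states,
without collisions, measurements, interior charges or loss of particles. The only
restriction on the target is the one imposed by conservation of phase-space
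volume. The convergence is interrupted on a set of times of arbitrarily small
measure, and this is unavoidable for any design with an interior peak.

The voltages used are very large, and during the pulses they compress the plasma to
very small scales. The results therefore describe what the model permits rather
than a practical protocol. The accuracy that can be attained under a given bound on
the voltage remains to be determined.

\end{document}
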